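\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\let\doendproof\endproof
\renewcommand\endproof{\qed\doendproof}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Spec}{\operatorname{Spec}}
\newcommand{\BM}{H^{\mathrm{BM}}}

\title{Deciding Linearizability of Multi-Path Loops with Polynomial Assignments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Recurrence-based invariant generation solves the paths of a loop one at a time.
In this paper we determine what closed forms for individual cycles imply about a
whole program. We consider programs with arbitrary polynomial assignments in
characteristic zero, arbitrary nesting of loops and conditionals, and guards
abstracted to non-deterministic choice. We prove that every cycle, simple or not,
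has polynomial-exponential closed forms for symbolic start values if and only if
the program is \emph{linearizable}: it becomes linear once finitely many
polynomials are added as new variables. The assignments need not be invertible.
Moreover, it suffices to test cycles up to a computable length, which depends only
on the numbers of variables and locations, the degree, and the coefficient field.
For programs with rational coefficients, linearizability is therefore decidable,
and when it holds all polynomial invariants are computable. Linearizability amounts
to a bound on the degrees along all paths. We show that the existence of such a
bound is undecidable if only the paths from the entry location are considered.
\end{abstract}

\section{Introduction}

A successful way of finding the polynomial invariants of a loop is to solve its
recurrences and to eliminate the iteration count from the closed forms. Loops whose
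closed forms are built from polynomials and exponentials are called
\emph{P-solvable}~\cite{kovacs}. Humenberger, Jaroschek and Kov\'acs~\cite{hjk}
treat multi-path loops by solving each branch and composing the solutions until a
fixed point is reached. They name arbitrary nesting as a goal for further work.
Behind this approach lies a local-to-global question: \emph{when do closed forms
for the parts of a program give control over all of its executions?}

Closed forms for the branches alone do not. Two P-solvable branches can compose to
a map with exponentially growing degrees, and the fixed point iteration
of~\cite{hjk} can diverge even in one variable (Section~\ref{sec:examples}). The
natural hypothesis is that every \emph{cycle} of the program is P-solvable. This is
an infinite list of conditions. Each cycle may need its own auxiliary polynomials,
and nothing is assumed about executions that are not periodic.

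We show that this hypothesis is decidable and has a strong consequence. Our
programs have polynomial assignments over a field of characteristic zero and an
arbitrary control flow graph. As in~\cite{hjk}, guards are ignored and start values
are symbolic. Theorem~\ref{thm:main} states that the following are equivalent:
(i)~all cycles are P-solvable; (ii)~all cycles up to a computable length are
P-solvable; (iii)~the maps computed along all paths have bounded degree; (iv)~the
program is \emph{linearizable}, that is, a single finite set of auxiliary
polynomials per location makes all assignments linear. For rational coefficients we
obtain an algorithm that either returns a cycle that is not P-solvable or computes
all polynomial invariants at every location. The hypergeometric closed forms also
admitted in~\cite{hjk} are not covered.

The proof has three steps. We first bound the degrees of the iterates of a
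P-solvable map in terms of its degree, its number of variables and its coefficient
field. Since the bound does not involve the size of the coefficients,
P-solvability passes to Zariski closures, and this lets us treat invertible
branches by means of Lie algebras. We then handle branches that lose information,
such as resets and copies, by induction on the dimension of their images. Such
branches are close to undecidability. If in~(iii) only paths from the entry
location are considered, they suffice to encode an undecidable problem
(Proposition~\ref{prop:undec}).

Section~\ref{sec:prelim} fixes the programming model and states the results that we
use. Sections~\ref{sec:single} to~\ref{sec:general} carry out the three steps, and
Section~\ref{sec:algo} contains the main theorem and the algorithm.
Section~\ref{sec:examples} gives examples and limits.

\medskip
\noindent{\bf Related Work.}
Hrushovski, Ouaknine, Pouly and Worrell~\cite{hopw} compute all polynomial
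invariants of affine programs and prove that this is impossible for polynomial
programs. For single-path polynomial loops the problem is at least as hard as the
Skolem problem~\cite{mmk}. The solvable maps of~\cite{rck} form a syntactic class
which can be linearized by adding monomials~\cite{obp} and can serve as an
abstraction of general loops~\cite{ck}. Outside this class, one can search for
auxiliary polynomials up to a chosen degree~\cite{sank,unsolvable}, but an
unsuccessful search says nothing about higher degrees. For linearizing the whole
state, our theorem supplies a degree at which the search may stop.

In algebraic terms, we prove a Burnside-type theorem for monoids of polynomial
maps. Its model is the theorem of McNaughton and Zalcstein that finitely generated
torsion semigroups of matrices are finite~\cite{mz}. P-solvable maps are the
locally finite endomorphisms of~\cite{fm}. For plane automorphisms they are
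recognized by Furter's criterion $\deg f^2\le\deg f$~\cite{furter}. Answering a
question of Favre, Lonjou, Przytycki and Urech~\cite{lpu} showed that a finitely
generated group of plane birational maps has bounded degree if each of its cyclic
subgroups has. In arbitrary dimension, boundedness is known for solvable groups
generated by an irreducible family of automorphisms containing the
identity~\cite{ckrs}, and Belabbas~\cite{belabbas} proved the analogous statement
for Lie algebras of locally finite derivations. We use the latter result. These
works concern invertible maps or flows.

Several of our tools have earlier sources. The graph on maps of equal rank in
Section~\ref{sec:general} adapts a construction for matrices from~\cite{hopw}.
Lemma~\ref{lem:neat} is a congruence argument in the style of~\cite{bl}. The
saturation process of Section~\ref{sec:single} was suggested by the lattice
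saturation of G\'erard and Levelt for linear systems~\cite{gl}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Programming Model and Invariants}

The coefficients of a program lie in a finitely generated field $\K$ of
characteristic zero, which we embed in $\C$. We write
$e(\K)=[\K\cap\overline{\Q}:\Q]$. This number is finite, and it equals $1$ if the
coefficients are rational numbers or symbolic constants. The \emph{degree} of a
polynomial map is the largest degree of a coordinate, and is taken to be $1$ for
constant maps.

A \emph{program} in the variables $x=(x_1,\dots,x_m)$ is a finite directed
multigraph on a set $Q$ of locations, with an entry location $q_0$. Every edge
$\tau$ carries a simultaneous assignment $x:=f_\tau(x)$, where
$f_\tau\colon\C^m\to\C^m$ is a polynomial map. A path $\pi$ computes the
composition $f_\pi$ of the maps on its edges. A \emph{cycle} is any closed path; it
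may repeat edges. A multi-path loop is a program with one location, and nested
loops give programs with several locations.

A \emph{polynomial invariant} at $q$ is a polynomial $p$ in $2m$ variables such that
$p(x,f_\pi(x))=0$ for all $x\in\C^m$ and all paths $\pi$ from $q_0$ to $q$. These
polynomials form the \emph{invariant ideal} at $q$.

\begin{definition}
A polynomial map $f\colon\C^m\to\C^m$ is \emph{P-solvable} if there are constants
$\theta_1,\dots,\theta_k\in\C$ and vectors of polynomials $p_1,\dots,p_k$ such that
\[f^n(x)=p_1(n,x)\,\theta_1^n+\dots+p_k(n,x)\,\theta_k^n\]
holds identically in $x$ for all sufficiently large $n$. A cycle $\pi$ is
P-solvable if $f_\pi$ is.
\end{definition}

\begin{definition}
A program is \emph{linearizable} if there are polynomial maps
$\iota_q\colon\C^m\to\C^{N_q}$ for $q\in Q$, each having $x_1,\dots,x_m$ as its
first $m$ coordinates, and constant matrices $A_\tau$ such that
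$\iota_{q'}\circ f_\tau=A_\tau\,\iota_q$ for every edge $\tau$ from $q$ to $q'$.
\end{definition}

A \emph{word} in a set $T$ of maps is a composition of elements of $T$, and the
empty word is the identity. Let $n_D=\binom{m+D}{m}$ be the dimension of the space
of polynomials of degree at most $D$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item A map is P-solvable if and only if its iterates have bounded degree.
\item A program is linearizable if and only if the maps $f_\pi$, for all paths
$\pi$, have bounded degree.
\item If all words of length at most $n_D$ in a set $T$ of polynomial self-maps of
$\C^m$ have degree at most $D$, then all words in $T$ do.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Closed forms have bounded degree in $x$. Conversely, if the degrees are bounded,
the polynomials $x_i\circ f^n$ span a finite-dimensional space on which
$f^*\colon\varphi\mapsto\varphi\circ f$ acts linearly. Its Jordan form gives the
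closed forms.

2. Let $V_q$ be the span of the $x_i\circ f_\pi$ for all paths $\pi$ starting at
$q$. For an edge $\tau$ from $q$ to $q'$ we have $f_\tau^*V_{q'}\subseteq V_q$. If
the degrees are bounded, take for $\iota_q$ a basis of $V_q$ beginning with
$x_1,\dots,x_m$. Conversely, in a linearizable program $V_q$ lies in the span of
the coordinates of $\iota_q$.

3. Let $V_j$ be the span of the $x_i\circ w$ for words $w$ of length at most $j$.
Then $V_{j+1}=V_0+\sum_{f\in T}f^*V_j$. The chain $V_0\subseteq\dots\subseteq
V_{n_D}$ of non-zero spaces lies in a space of dimension $n_D$. So two consecutive
terms agree, and the chain is constant from there on.
\end{proof}

\begin{theorem}[\cite{hopw}]\label{thm:hopw}
Given a finite directed graph whose edges carry rational square matrices of a
common size, and two vertices, one can compute the Zariski closure of the set of
matrix products along the paths from the first vertex to the second.
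\end{theorem}

\subsection{Polynomial Maps and Varieties}\label{sec:varieties}

Let $Y\subseteq\C^m$ be an irreducible closed subvariety with coordinate ring $R$. A
set of endomorphisms of $Y$ is \emph{bounded} if its elements are restrictions of
polynomial maps of bounded degree. An endomorphism $g$ is \emph{locally finite} if
its iterates form a bounded set. In that case $R$ is generated by a
finite-dimensional $g^*$-stable subspace $W$. We use three standard facts.

\begin{itemize}
\item[(F1)] A dominant locally finite endomorphism $g$ is an automorphism, because
$g^*$ is injective and hence bijective on $W$.
\item[(F2)] For a locally finite automorphism $g$, the closure $H_g$ of
$\{g^j: j\ge0\}$ in $\mathrm{GL}(W)$ is an algebraic group acting on $Y$. The
eigenvalues of $g^*$ on $R$ generate a finitely generated group
$\Lambda_g\subseteq\C^\times$, and $H_g$ is connected if and only if $\Lambda_g$ is
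torsion-free.
\item[(F3)] Call $Y$ a \emph{retract} if some polynomial map $\C^m\to Y$ is the
identity on $Y$. A retract is smooth, and it is contractible in the classical
topology.
\end{itemize}

A derivation $\partial$ of $R$ is \emph{locally finite} if, for each $\varphi\in R$,
the elements $\partial^j\varphi$ span a finite-dimensional space.

\begin{theorem}[\cite{belabbas}]\label{thm:lie}
Let $L$ be a finitely generated Lie algebra of derivations of $R$, all of whose
elements are locally finite. Then $L$ acts locally finitely: every
finite-dimensional subspace of $R$ lies in a finite-dimensional $L$-stable
subspace.
\end{theorem}

We need two results from topology. The first is Smith's theorem: a finite $p$-group
acting smoothly on a contractible manifold has a non-empty connected fixed
set~\cite[Chapter~III]{bredon}. The second concerns Borel--Moore homology with
rational coefficients~\cite[Section~19.1]{fulton}. If $Z$ is a closed subvariety of
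dimension $h$ in a complex variety $X$, then the $h$-dimensional components of $Z$
form a basis of $\BM_{2h}(Z)$, and there is an exact sequence
\begin{equation}\label{eq:bm}
\BM_{2h+1}(X\setminus Z)\longrightarrow\BM_{2h}(Z)\longrightarrow\BM_{2h}(X).
\end{equation}
A connected algebraic group acting on $X$ acts trivially on $\BM_*(X)$.

Finally, an affine variety or a morphism has \emph{complexity} at most $c$ if it is
given by at most $c$ polynomials of degree at most $c$ in at most $c$ variables.
Closures of images, fibers, irreducible components and normalizations have
complexity bounded by a computable function of the complexity of the input, and so
has the number of components. Indeed, these objects are computed by algorithms that
use only field operations, zero tests and roots of univariate
polynomials~\cite{seid1,seid2}. By compactness, the computation tree of such an
algorithm on inputs of given complexity is finite, and it can be constructed. The
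Borel--Moore Betti numbers of an affine variety are also computably bounded in
terms of its complexity~\cite{katz}. By the long exact sequence, the same holds for
the complement of a closed subvariety of bounded complexity.

\section{Loops with P-Solvable Cycles}

\subsection{Loops with a single path}\label{sec:single}

In this section we bound the degrees of the iterates of one P-solvable map. We
first remove roots of unity.

\begin{lemma}\label{lem:torsion}
Let $Y\subseteq\C^m$ be a retract and $g$ a locally finite automorphism of $Y$,
both defined over $\K$. If $e(\K)\le e$ and $N=(2e\cdot m!)!$, then $H_{g^N}$ is
connected.
\end{lemma}

\begin{proof}
Write $\Lambda=\Lambda_g$. The generalized eigenspaces of $g^*$ form a grading
$R=\bigoplus_{\lambda\in\Lambda}R_\lambda$. Let $\zeta\in\Lambda$ have prime power
order $p^a$. Choose $b$ so large that the $p$-power torsion of $\Lambda$ injects
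into $\bar\Lambda=\Lambda/\Lambda^{p^b}$. The finite $p$-group
$G=\operatorname{Hom}(\bar\Lambda,\C^\times)$ acts faithfully on $Y$, with $\chi$
acting on $R_\lambda$ by $\chi(\lambda)$.

By (F3) and Smith's theorem, the fixed set $Y^G$ is non-empty and connected. Hence
the set of weights of $G$ on the cotangent space at $y\in Y^G$ does not depend on
$y$. There are at most $m$ weights. They generate $\bar\Lambda$, because a finite
group acting faithfully on an irreducible complex variety acts faithfully on the
cotangent space at a fixed point.

An automorphism $\sigma$ of $\C$ over $\K$ maps $R_\lambda$ to $R_{\sigma(\lambda)}$.
It therefore preserves $Y^G$ and permutes the weights. So a subgroup of index at
most $m!$ in $\operatorname{Aut}(\C/\K)$ acts trivially on $\bar\Lambda$, and thus
fixes $\zeta$. The minimal polynomial of $\zeta$ over $\K$ then has degree at most
$m!$, and its coefficients lie in $\K\cap\overline\Q$. This gives
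$p^a/2\le[\Q(\zeta):\Q]\le e\cdot m!$. Hence $N$ annihilates the torsion of
$\Lambda$, and $\Lambda_{g^N}=\Lambda^N$ is torsion-free.
\end{proof}

Now let $Y\subseteq\C^m$ be smooth and irreducible of dimension $n$, and let $g$ be
a locally finite automorphism with $H=H_g$ connected. Assume that $Y$ and $g$ have
complexity at most $c$. Put
\[W_k=\operatorname{span}\{1,\ x_i\circ g^j: 1\le i\le m,\ 0\le j\le k\}\subseteq R,
\qquad W=\bigcup_kW_k.\]
The space $W$ is finite-dimensional, but we do not yet have a bound on its
dimension. Let $s$ be a new variable. Let $A_k$ and $A$ be the integral closures of
$\C[sW_k]$ and $\C[sW]$ in $R[s]$, and put $X_k=\Spec A_k$ and $X=\Spec A$. These
are normal varieties of dimension $n+1$, and in each of them the open set $s\ne0$
equals $Y\times\C^\times$. The group $H$ acts on $X$, fixing $s$. Thus $X$ has a
group action but unknown complexity, while $X_k$ has complexity bounded in terms of
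$c$ and $k$. We will show that $X=X_k$ for a computably bounded $k$.

Let $p_k$ be the map from $X$ to affine space whose coordinates are $s$ and the
$s\cdot(x_i\circ g^j)$ with $j\le k$. By definition,
\begin{equation}\label{eq:shift}
p_{k+l}(y)=p_{k+l}(z)\iff p_k(g^jy)=p_k(g^jz)\ \text{ for }0\le j\le l.
\end{equation}
Let $U_k\subseteq X$ be the open set of points that are isolated in their
$p_k$-fiber, and let $Z_k=X\setminus U_k$. Then $Z_k\subseteq\{s=0\}$, so
$\dim Z_k\le n$. By~\eqref{eq:shift},
\begin{equation}\label{eq:Z}
g^jZ_{k+l}\subseteq Z_k\quad\text{for }0\le j\le l.
\end{equation}

\begin{lemma}\label{lem:open}
There is a number $b(k)$, computable from $c$ and $k$, which bounds the
Borel--Moore Betti numbers of $U_k$ and the number of irreducible components of
every fiber of $p_k|_{U_k}$.
\end{lemma}

\begin{proof}
The map $p_k$ is the birational morphism $\pi_k\colon X\to X_k$ followed by a finite
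map. Let $E$ be the union of those components of $\{s=0\}\subseteq X_k$ along which
some element of $sW$ has a pole. Since $X_k$ is normal, all elements of $sW$, and
hence of $A$, are regular on $X_k\setminus E$. So $\pi_k$ is an isomorphism over
$X_k\setminus E$. Conversely, by Zariski's main theorem $\pi_k$ is a local
isomorphism at every $y\in U_k$. Then $sW$ is regular at $\pi_k(y)$, so
$\pi_k(y)\notin E$.

Therefore $\pi_k$ identifies $U_k$ with $X_k\setminus E$. Whichever components of
$\{s=0\}$ make up $E$, the complexities of $X_k$, of $E$ and of the finite map are
computably bounded in $c$ and $k$. The claim follows from
Section~\ref{sec:varieties}.
\end{proof}

\begin{lemma}\label{lem:drop}
For $k\ge n$ there is $k'\ge k$, computable from $c$ and $k$, such that
$Z_k=\emptyset$ or $\dim Z_{k'}<\dim Z_k$.
\end{lemma}

\begin{proof}
Let $C$ be a component of $Z_k$ of dimension $h=\dim Z_k$. As the $Z_j$ decrease,
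it suffices to find $j$, computably bounded in $c$ and $k$, with
$C\not\subseteq Z_j$.

\emph{Case 1: $gC\ne C$.} Since $H$ is connected, every positive power of $g$
generates a dense subgroup of $H$. The stabilizer of $C$ is closed, so the
translates $g^iC$ are pairwise distinct. Suppose that $C\subseteq Z_{k+l}$.
By~\eqref{eq:Z}, the varieties $C,gC,\dots,g^lC$ are $h$-dimensional components of
$Z_k$. They have the same class in $\BM_{2h}(X)$, so the kernel of
$\BM_{2h}(Z_k)\to\BM_{2h}(X)$ has dimension at least $l$. By~\eqref{eq:bm} and
Lemma~\ref{lem:open} we get $l\le b(k)$. Thus $j=k+b(k)+1$ works.

\emph{Case 2: $gC=C$.} Let $F_j\subseteq\C(C)$ be the field generated by the
restrictions of the elements of $sW_j$. Then $F_{j+1}$ is generated by $F_j$ and
$g^*F_j$. So if $F_{j+1}$ is algebraic over $F_j$, then $F_{j+2}$ is algebraic over
$F_{j+1}$. The transcendence degree of $F_j$ therefore increases strictly until it
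becomes constant. Its final value is $h\le n$, because $p_j$ is finite once
$W_j=W$. Hence $p_j|_C$ is generically finite for all $j\ge n$.

For $j\ge k$ consider
\[\Psi_j=\{(z,y)\in C\times X: p_j(z)=p_j(y)\},\]
and let $\Delta\subseteq\Psi_j$ be the diagonal of $C$. We let $g$ act on both
factors. Then $g\Delta=\Delta$, and
$\Psi_{j+l}=\bigcap_{0\le i\le l}g^{-i}\Psi_j$ by~\eqref{eq:shift}. Call an
irreducible component of $\Psi_j$ \emph{bad} if it strictly contains $\Delta$. Bad
components have dimension greater than $h$.

We claim that $\Psi_j$ has at most $b(j)$ bad components. Let $D$ be one, and
suppose that $D\subseteq C\times Z_k$. The closure of its second projection is
irreducible and lies between $C$ and $Z_k$, so it equals $C$. Let $C^\circ$ be a
dense open subset of $C$ on which $p_j$ has finite fibers. Then
$D\cap(C\times C^\circ)$ is a non-empty open subset of $D$ with finite fibers over
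the first factor. This gives $\dim D\le h$, a contradiction. So $D$ meets
$C\times U_k\subseteq C\times U_j$, and it determines a component of
$\Psi_j\cap(C\times U_j)$ that dominates $C$. The number of such components is at
most the number of components of a general fiber over $C$. That fiber is a fiber of
$p_j|_{U_j}$, and the claim follows.

Next, let $\delta$ be the largest dimension of a bad component of $\Psi_j$. Suppose
that $\Psi_{j+b(j)}$ has a bad component $D$ of dimension at least $\delta$. Then
$D,gD,\dots,g^{b(j)}D$ are bad components of $\Psi_j$, so two of them coincide.
Hence $g^iD\subseteq\Psi_j$ for all $i\ge0$, and $D$ lies in every $\Psi_i$. But
for large $i$ the map $p_i$ is finite, so $\dim\Psi_i=h<\dim D$. This is a
contradiction.

Thus replacing $j$ by $j+b(j)$ lowers the largest dimension of a bad component.
Starting from $j=k$, after at most $2n+1$ replacements no bad component is left,
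and $\Delta$ is itself a component of $\Psi_j$. Choose $z\in C$ such that $(z,z)$
lies on no other component. Then $z$ is isolated in its $p_j$-fiber, so
$C\not\subseteq Z_j$.
\end{proof}

\begin{proposition}\label{prop:single}
There is a computable function $B(m,d,e)$, non-decreasing in $d$, with the
following property. If $f\colon\C^m\to\C^m$ is P-solvable, has degree at most $d$
and is defined over a field $\K$ with $e(\K)\le e$, then $\deg f^j\le B(m,d,e)$ for
all $j$.
\end{proposition}

\begin{proof}
The closures of the sets $f^j(\C^m)$ form a decreasing chain of irreducible
varieties, which is constant from $j=m$ on. Let $Y$ be its final term. By (F1),
$f|_Y$ is an automorphism, and $(f|_Y)^{-m}\circ f^m$ is a retraction onto $Y$. Let
$g=(f|_Y)^N$ with $N$ as in Lemma~\ref{lem:torsion}. Then $H_g$ is connected, and
the complexity of $Y$ and $g$ is computably bounded in $m$, $d$ and $e$.

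Applying Lemma~\ref{lem:drop} at most $m+1$ times, starting from $k=m$, we obtain a
computable $\kappa$ with $Z_\kappa=\emptyset$. The algebra $A$ is graded by the
degree in $s$, and its part of degree zero is $\C$. The zero set of $sW_\kappa$ in
$X$ is a cone whose vertex is an isolated point, so it consists of the vertex alone.
By the graded Nakayama lemma, $A$ is finite over $\C[sW_\kappa]$.

Consequently every $\varphi\in W$ satisfies an equation
$\varphi^a+c_1\varphi^{a-1}+\dots+c_a=0$, where $c_i$ is a sum of products of $i$
elements of $W_\kappa$. Compose this equation with $f^m\colon\C^m\to Y$. The
polynomial $c_i\circ f^m$ has degree at most $i\,d^{N\kappa+m}$, and comparing
degrees gives $\deg(\varphi\circ f^m)\le d^{N\kappa+m}$. Taking
$\varphi=x_i\circ g^j$ shows that $\deg f^{Nj+m}\le d^{N\kappa+m}$ for all $j$. So
all iterates of $f$ have degree at most $d^{N\kappa+m+N}$. Taking the maximum over
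all smaller values of $d$ makes the bound non-decreasing.
\end{proof}

In the next two sections we use only the following consequence of
Proposition~\ref{prop:single}.

\begin{definition}
A monoid of endomorphisms of an affine variety is \emph{uniform} if, for each of
its bounded subsets $E$, the set $\{f^j: f\in E,\ j\ge0\}$ is bounded.
\end{definition}

\subsection{Loops with invertible branches}\label{sec:invertible}

Let $Y\subseteq\C^m$ be smooth and irreducible, with coordinate ring $R$. We must
allow infinitely many branches here, since the induction in
Section~\ref{sec:general} produces infinite sets even from a finite program.

\begin{lemma}\label{lem:neat}
A finitely generated group $\Gamma$ of automorphisms of $Y$ has a normal subgroup
$\Gamma_1$ of finite index such that $H_\gamma$ is connected for every locally
finite $\gamma\in\Gamma_1$.
\end{lemma}

\begin{proof}
By spreading out, there are a finitely generated subring $O\subseteq\C$ and a
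finitely generated $\Gamma$-stable $O$-subalgebra $R_O\subseteq R$ with the
following properties: $R_O$ is free over $O$, $R_O\otimes_O\C=R$, there is an
$O$-point $y$ of $\Spec R_O$, and $\bar R=R_O/\mathfrak mR_O$ is a domain for every
maximal ideal $\mathfrak m$ of $O$.

Fix $\mathfrak m$. Its residue field is finite, of characteristic $p$ say. Let
$\mathfrak n\subseteq\bar R$ be the ideal of the reduction of $y$. The elements of
$\Gamma$ that preserve $\mathfrak n$ and act trivially on
$\mathfrak n/\mathfrak n^2$ form a subgroup of finite index. Such an element
$\gamma$ acts unipotently on every $\bar R/\mathfrak n^j$.

Suppose that $\gamma^*\varphi=\lambda\varphi$ with $0\ne\varphi\in R$. Take a
valuation ring of $\C$ dominating $O_{\mathfrak m}$. Scale $\varphi$ so that its
coordinates in a basis of $R_O$ lie in this ring and one of them is a unit. Then
$\lambda$ lies in the valuation ring, and the reduction of $\varphi$ is a non-zero
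eigenvector. Since $\bigcap_j\mathfrak n^j=0$, it stays non-zero modulo some
$\mathfrak n^j$. Hence $\lambda$ reduces to $1$. It follows that every root of
unity in $\Lambda_\gamma$ has $p$-power order.

Now use two maximal ideals with different residue characteristics, and let
$\Gamma_1$ be a normal subgroup of finite index inside both resulting subgroups.
The claim follows from (F2).
\end{proof}

Fix a uniform monoid $M$ of automorphisms of $Y$. A \emph{family} is a morphism
$\mu\colon P\times Y\to Y$, with $P$ smooth and irreducible, whose members $\mu_u$,
$u\in P$, are all bijective. Then $(u,y)\mapsto(u,\mu_u(y))$ is a bijective morphism
of smooth complex varieties, hence an isomorphism. So the members are automorphisms,
and they and their inverses form bounded sets. A tangent vector $\xi\in T_uP$
defines a derivation
\[\partial_\xi=(\mu_u^*)^{-1}\circ d_\xi\mu^*\]
of $R$. These derivations span a finite-dimensional space $\mathfrak v_\mu$. If a
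finite-dimensional subspace $V\subseteq R$ is stable under $\mathfrak v_\mu$, then
the map $u\mapsto\mu_u^*V$ into a Grassmannian has zero differential. Thus
\begin{equation}\label{eq:const}
\mathfrak v_\mu V\subseteq V\quad\Longrightarrow\quad
\mu_u^*V\text{ does not depend on }u.
\end{equation}

Call a family \emph{$M$-dense} if $\mu_u\in M$ for a Zariski dense set of $u$. The
composition of two $M$-dense families, over the product of their parameter spaces,
is $M$-dense. Every $\gamma\in M$ is locally finite, and each component of
$H_\gamma$ is an $M$-dense family. In particular, $\gamma^{-1}$ is a member of an
$M$-dense family.

\begin{lemma}\label{lem:L}
There is a Lie algebra $L$ of locally finite derivations of $R$ that contains
$\mathfrak v_\mu$ for every $M$-dense family $\mu$ and is stable under conjugation
by the elements of $M$ and their inverses.
\end{lemma}

\begin{proof}
Let $L$ be the set of all $\partial_\xi$, where $\mu$ is $M$-dense, $\xi\in T_uP$
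and $\mu_u=\id$. Composing two families shows that $L$ is a vector space. Composing
on the two sides with $M$-dense families that contain $\gamma$ and $\gamma^{-1}$
shows that $L$ is stable under conjugation by $\gamma^{\pm1}$ for $\gamma\in M$.

Let $\mu$ be $M$-dense. If $\mu_u\in M$, composing with an $M$-dense family that
contains $\mu_u^{-1}$ shows that $\partial_\xi\in L$ for all $\xi\in T_uP$. Such
$\xi$ are dense in the tangent bundle, and $L\cap\mathfrak v_\mu$ is closed in
$\mathfrak v_\mu$. Hence $\mathfrak v_\mu\subseteq L$. Similarly, for
$\partial\in L$ the morphism $u\mapsto\mu_u^*\,\partial\,(\mu_u^*)^{-1}$ takes
values in a finite-dimensional space. Its values lie in $L$ for a dense set of $u$,
hence for all $u$. Differentiating at a point with $\mu_u=\id$ gives
$[\partial_\xi,\partial]\in L$. So $L$ is a Lie algebra.

It remains to prove local finiteness. Let $\varphi\in R$. The members of $\mu$ that
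lie in $M$ form a bounded set. By uniformity there is a finite-dimensional space
$V$ with $(\mu_u^*)^j\varphi\in V$ for all $j$ and a dense set of $u$, hence for all
$u$. Let $u(t)$ be an analytic curve with $\mu_{u(0)}=\id$ and $u'(0)=\xi$. Then
\[\partial_\xi^{\,j}\varphi=\lim_{t\to0}t^{-j}\bigl(\mu_{u(t)}^*-1\bigr)^j\varphi\in V\]
for all $j$.
\end{proof}

\begin{proposition}\label{prop:group}
Every bounded subset $T$ of a uniform monoid $M$ of automorphisms of $Y$ generates
a bounded group.
\end{proposition}

\begin{proof}
The bijective endomorphisms of $Y$ of a given degree form a constructible set. So
each irreducible component of the closure of $T$ has a dense smooth open subset
consisting of bijective maps. By Noetherian induction, $T$ is covered by finitely
many $M$-dense families $\mu^1,\dots,\mu^r$, where $\mu^a$ has a member $t_a\in T$.

We first show that $\Gamma=\langle t_1,\dots,t_r\rangle$ is bounded. Take $\Gamma_1$
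from Lemma~\ref{lem:neat}. Since $\Gamma/\Gamma_1$ is finite, each coset contains a
word in the $t_a$ without inverses. The Schreier generators of $\Gamma_1$ then have
the form $vw^{-1}$, with such words $v,w$ in the same coset. If $z$ is such a word
in the inverse coset, then $vw^{-1}=(vz)(wz)^{-1}$. So $\Gamma_1$ is generated by
finitely many elements $\gamma_i\in\Gamma_1\cap M$. Each $H_{\gamma_i}$ is an
$M$-dense family containing the identity. By Lemma~\ref{lem:L} and
Theorem~\ref{thm:lie}, some finite-dimensional space containing $x_1,\dots,x_m$ is
stable under all $\mathfrak v_{H_{\gamma_i}}$. By~\eqref{eq:const} it is stable
under $\Gamma_1$. Hence $\Gamma_1$ is bounded, and so is $\Gamma$.

Therefore the $\Gamma$-conjugates of
$\mathfrak v_{\mu^1},\dots,\mathfrak v_{\mu^r}$ span a finite-dimensional space
$\mathfrak v\subseteq L$, and $x_1,\dots,x_m$ lie in a finite-dimensional
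$\Gamma$-stable space $V_0$. Let $V$ be the smallest $\mathfrak v$-stable space
containing $V_0$. It is $\Gamma$-stable, and it is finite-dimensional by
Theorem~\ref{thm:lie}. By~\eqref{eq:const}, every member of $\mu^a$ maps $V$ onto
$t_a^*V=V$. So the group generated by $T$ preserves $V$ and is bounded.
\end{proof}

\subsection{Loops with arbitrary branches}\label{sec:general}

We now drop invertibility. For a polynomial map $f\colon\C^m\to\C^m$ let $Y_f$ be
the closure of its image. The \emph{rank} of $f$ is $\dim Y_f$, which is also the
generic rank of its Jacobian matrix. The rank of a composition is at most the rank
of each factor.

Let $\Theta$ be a bounded set of maps of rank $\rho$. Its \emph{rank graph} has
vertex set $\Theta$, with an edge $t\to t'$ whenever $t'\circ t$ has rank $\rho$.
Equivalently, $t'$ maps $Y_t$ dominantly to $Y_{t'}$. A strongly connected
component is \emph{cyclic} if it contains an edge. The graph may be infinite, but
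it has the following finiteness properties.

\begin{lemma}\label{lem:graph}
\begin{enumerate}
\item There are finitely many cyclic components.
\item The number of strongly connected components met by a path is bounded.
\item In each cyclic component, the distances between vertices are bounded.
\end{enumerate}
\end{lemma}

\begin{proof}
There is no edge $t\to t'$ exactly when all $\rho\times\rho$ minors of the Jacobian
matrix of $t'\circ t$ vanish identically. This is a system of polynomial equations
in the coefficients of $t$ and $t'$. For fixed $t$, the equations span a subspace
$V_t$ of a fixed finite-dimensional space of polynomials in the coefficients of
$t'$. Let $\nu$ be the dimension of that space.

Suppose that $t_a\to t'_a$, for $1\le a\le N$, are edges such that there is no edge
$t_b\to t'_a$ with $b>a$. Then $\sum_{b>a}V_{t_b}$ vanishes at $t'_a$ and $V_{t_a}$
does not. So the spaces $\sum_{b\ge a}V_{t_b}$ are non-zero and strictly
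decreasing, and $N\le\nu$.

For 1, order any finite collection of cyclic components so that no edge leads from
a later one to an earlier one, and pick an edge in each. This shows that there are
at most $\nu$ of them. For 2, take every second edge at which the path changes its
component. This shows that the path meets at most $2\nu+1$ components.

For 3, let $\mathcal C$ be a cyclic component. By Hilbert's basis theorem, applied
to the equations above in each of the two arguments, there is a finite set
$E\subseteq\mathcal C$ with the following property: a vertex with a predecessor in
$\mathcal C$ has one in $E$, and a vertex with a successor in $\mathcal C$ has one
in $E$. So every vertex of $\mathcal C$ has an edge from $E$ and an edge to $E$.
The distances between the finitely many vertices of $E$ are bounded.
\end{proof}

\begin{theorem}\label{thm:monoid}
A uniform monoid $S$ of polynomial self-maps of $\C^m$ that is generated by a
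bounded set $T$ is bounded.
\end{theorem}

\begin{proof}
We show by descending induction on $\rho=m,\dots,0$ that the elements of rank $\rho$
form a bounded set. Let $S'$ consist of the identity and all elements of rank
greater than $\rho$. It is bounded by induction. Hence
\[\Theta=\{f\circ w: f\in T,\ w\in S',\ f\circ w\text{ has rank }\rho\}\]
is bounded. Read a word of rank $\rho$ in the order of execution, and end the
current non-empty block as soon as it has rank $\rho$. This writes the word as
$w\circ t_k\circ\dots\circ t_1$ with $w\in S'$ and $t_i\in\Theta$, and
$t_1\to\dots\to t_k$ is a path in the rank graph. By Lemma~\ref{lem:graph}(1)
and~(2), it suffices to bound the products $t_k\circ\dots\circ t_1$ along paths
inside one cyclic component $\mathcal C$.

A path $t_1\to\dots\to t_k$ \emph{induces} the dominant map $Y_{t_1}\to Y_{t_k}$
obtained by restricting $t_k\circ\dots\circ t_2$. Every element of $S$ is locally
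finite, so by (F1) closed paths induce automorphisms. A path in $\mathcal C$ has a
return path, and both of their concatenations are closed. So every path in
$\mathcal C$ induces an isomorphism.

Fix $t_0\in\mathcal C$ and put $Y=Y_{t_0}$. Fix also a non-empty closed path
$\omega$ at $t_0$. It induces an automorphism $\gamma_0$ of $Y$, which is the
restriction of an element $w_0\in S$ with image in $Y$. Then
$r=\gamma_0^{-1}\circ w_0$ is a retraction onto $Y$, so $Y$ is smooth. Let
\[M=\{\id_Y\}\cup\{\gamma\in\operatorname{Aut}(Y):\gamma\circ r\in S\}.\]
Since $(\gamma\circ r)\circ(\gamma'\circ r)=\gamma\gamma'\circ r$, this is a monoid,
and it is uniform because $S$ is. Consider a closed path at $t_0$ that begins with
$\omega$. It induces the restriction $\gamma$ of some $w'\circ w_0\in S$, and
$\gamma\circ r=w'\circ w_0$. Hence $\gamma\in M$.

By Lemma~\ref{lem:graph}(3) we can choose, for all $t\in\mathcal C$, paths of
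bounded length from $t_0$ to $t$ and from $t$ to $t_0$, the first of which begins
with $\omega$. They induce isomorphisms $a_t\colon Y\to Y_t$ and
$b_t\colon Y_t\to Y$, which are restrictions of polynomial maps of bounded degree.
For vertices $t$ and edges $t\to t'$ of $\mathcal C$ put
\[\alpha_t=b_t\circ a_t,\qquad\beta_{t,t'}=b_{t'}\circ t'\circ a_t.\]
These maps form a bounded subset of $M$. By Proposition~\ref{prop:group} they
generate a bounded group $G$.

On $Y_t$ we have
$t'=a_{t'}\circ\alpha_{t'}^{-1}\beta_{t,t'}\alpha_t^{-1}\circ b_t$. Composing these
identities along a path in $\mathcal C$, and using $b_t\circ a_t=\alpha_t\in G$, we
obtain
\[t_k\circ\dots\circ t_1=a_{t_k}\circ\gamma\circ b_{t_1}\circ t_1
\quad\text{with }\gamma\in G.\]
Each of the four factors is given by polynomials of bounded degree. This completes
the induction.
\end{proof}

\subsection{Nested loops and the decision procedure}\label{sec:algo}

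Theorem~\ref{thm:monoid} allows infinite generating sets and arbitrary complex
coefficients. This lets us replace its infinitely many hypotheses by finitely many.

\begin{proposition}\label{prop:finite}
There is a computable function $\ell(m,d,e)$ with the following property. Let $T$
be a set of polynomial self-maps of $\C^m$ of degree at most $d$, defined over a
field $\K$ with $e(\K)\le e$. If all words in $T$ of length at most $\ell(m,d,e)$
are P-solvable, then all words in $T$ have degree at most $\ell(m,d,e)$.
\end{proposition}

\begin{proof}
Call a map $f$ with complex coefficients \emph{controlled} if
$\deg f^j\le B(m,\deg f,e)$ for all $j$. For maps of bounded degree this is, by
Lemma~\ref{lem:basic}(3), a computable first-order condition on the coefficients.
Let $\Phi_j$ be the following first-order sentence about the field $\C$: for any
$n_j$ maps of degree at most $d$, if all words in them of length at most $j$ are
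controlled, then all words in them of length at most $n_j$ have degree at most $j$.

We claim that some $\Phi_j$ is true. Otherwise, for each $j\ge1$ there is a finite
set $T_j$ of maps of degree at most $d$ such that all its words of length at most
$j$ are controlled and some word has degree greater than $j$. Let $T^*$ be the
ultraproduct of the $T_j$ along a non-principal ultrafilter. It is a set of maps of
degree at most $d$ over an ultrapower of $\C$, and this field is isomorphic to
$\C$. By \L o\'s's theorem every word in $T^*$ is controlled. So $T^*$ generates a
uniform monoid, and by Theorem~\ref{thm:monoid} its words have degree at most some
$D$. Applying \L o\'s's theorem again, for infinitely many $j$ all words of length
at most $n_D$ in $T_j$ have degree at most $D$. By Lemma~\ref{lem:basic}(3), the
same then holds for all words in $T_j$. For $j>D$ this is a contradiction.

The first-order theory of $\C$ is decidable, so we can compute the least $\ell$ for
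which $\Phi_\ell$ is true. Let $T$ be as in the statement. Its words of length at
most $\ell$ are controlled by Proposition~\ref{prop:single}. A word of length at
most $n_\ell$ involves at most $n_\ell$ elements of $T$, so by $\Phi_\ell$ it has
degree at most $\ell$. Lemma~\ref{lem:basic}(3) extends this to all words.
\end{proof}

\begin{theorem}\label{thm:main}
Consider a program with $m$ variables and location set $Q$, whose assignments have
degree at most $d$ and coefficients in a field $\K$ with $e(\K)\le e$. Put
$\ell=\ell(m|Q|,d,e)$. The following are equivalent.
\begin{enumerate}
\item Every cycle is P-solvable.
\item Every cycle of length at most $\ell$ is P-solvable.
\item For every path $\pi$ we have $\deg f_\pi\le\ell$.
\item The program is linearizable.
\end{enumerate}
\end{theorem}

\begin{proof}
The implication $1\Rightarrow2$ is trivial, and $3\Rightarrow4\Rightarrow1$ follows
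from Lemma~\ref{lem:basic}. For $2\Rightarrow3$, take one block of $m$ variables
for each location. For a non-empty path $\pi$ from $q$ to $q'$, let $F_\pi$ be the
self-map of $(\C^m)^Q$ that applies $f_\pi$ to block $q$, stores the result in block
$q'$, and sets all other blocks to zero. Let $T$ consist of the $F_\tau$ for all
edges $\tau$.

A non-empty word in $T$ equals $F_\pi$ if its edges form a path $\pi$, and is
constant otherwise. If $\pi$ is not closed, then $F_\pi^2$ is constant. If $\pi$ is
a cycle, then $F_\pi^j=F_{\pi^j}$. So by~2, all words of length at most $\ell$ are
P-solvable. Proposition~\ref{prop:finite} now gives
$\deg f_\pi=\deg F_\pi\le\ell$.
\end{proof}

\begin{algorithm}
\caption{Linearization and invariant generation}\label{alg:main}
\begin{algorithmic}[1]
\Require A program with rational coefficients, $m$ variables and degree at most $d$.
\Ensure A cycle that is not P-solvable, or a linearization and the invariant ideal
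at every location.
\State $\ell\gets\ell(m|Q|,d,1)$; \ $V_q\gets\operatorname{span}\{x_1,\dots,x_m\}$
for all $q\in Q$
\While{some edge $\tau$ from $q$ to $q'$ has $f_\tau^*V_{q'}\not\subseteq V_q$}
  \State $V_q\gets V_q+f_\tau^*V_{q'}$
  \If{$V_q$ contains a polynomial of degree greater than $\ell$}
    \State \Return a cycle of length at most $\ell$ that is not P-solvable
    \label{line:no}
  \EndIf
\EndWhile
\State Read off the maps $\iota_q$ and the matrices $A_\tau$ from bases of the $V_q$
\State Compute the closure $\mathcal A_q$ of the products of the $A_\tau$ along
paths from $q_0$ to $q$ \label{line:hopw}
\State \Return the $\iota_q$, the $A_\tau$ and, for each $q$, the vanishing ideal of
$\{(x,\mathrm{pr}(A\,\iota_{q_0}(x))): x\in\C^m,\ A\in\mathcal A_q\}$, where
$\mathrm{pr}$ keeps the first $m$ coordinates
\end{algorithmic}
\end{algorithm}

\begin{corollary}
Algorithm~\ref{alg:main} terminates and meets its specification. In particular, for
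programs with rational coefficients the conditions of Theorem~\ref{thm:main} are
decidable, and when they hold all polynomial invariants are computable.
\end{corollary}

\begin{proof}
\textit{Termination:} Each pass through the loop enlarges some $V_q$, and the
algorithm stops when a degree exceeds $\ell$. Line~\ref{line:no} is a finite search,
because P-solvability of one cycle is decidable by Proposition~\ref{prop:single}
and Lemma~\ref{lem:basic}(3). Line~\ref{line:hopw} is Theorem~\ref{thm:hopw}, after
padding the matrices with zeros. The last line is an elimination problem.

\textit{Correctness:} Each $V_q$ is spanned by coordinates of maps $f_\pi$. If
line~\ref{line:no} is reached, condition~3 of Theorem~\ref{thm:main} fails, so
condition~2 fails and the required cycle exists. Otherwise the loop ends with a
linearization, and $f_\pi(x)=\mathrm{pr}(A_\pi\iota_{q_0}(x))$ for every path $\pi$
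from $q_0$, where $A_\pi$ is the matrix product along $\pi$. Replacing the set of
these products by its closure does not change the vanishing ideal.
\end{proof}

If the initial values are fixed, or constrained by polynomial equations, we let $x$
range over the corresponding variety in the last line. The same argument then gives
all invariants for these initial values.

\section{Examples and Limits}\label{sec:examples}

\paragraph{\bf Examples.}
The first example shows that linearizability need not be visible in the shape of
the assignments.

\begin{example}
Consider the loop with the three branches
\begin{align*}
(x,y)&:=\bigl(y-x^2,\ x+(y-x^2)^2\bigr),\\
(x,y)&:=\bigl(x+y-x^2,\ (x+y-x^2)^2\bigr),\\
(x,y)&:=(x+1,\ y+2x).
\end{align*}
The variable $x$ depends non-linearly on itself, so the first two assignments are
not solvable in the sense of~\cite{rck}. The second is not invertible. With
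$u=y-x^2$, the branches send $(x,u)$ to $(u,x)$, $(x+u,0)$ and $(x+1,u-1)$.
Algorithm~\ref{alg:main} finds the space spanned by $1,x,u,x^2,xu,u^2$. The
invariant ideal is generated by $(x+y-x^2)-(x_0+y_0-x_0^2)$, where $x_0,y_0$ are the
initial values.
\end{example}

\begin{example}
The branches $y:=y+x^2$ and $x:=x+y^2$ are P-solvable, but the $n$th iterate of
their composition has degree $4^n$. So simple cycles do not suffice in
Theorem~\ref{thm:main}. In fact, P-solvability of the individual assignments is no
restriction. With fresh variables $z$, any assignment $x:=f(x)$ splits into
$z:=f(x)$ and $x:=z$, both of which are idempotent. By the undecidability result
of~\cite{hopw}, the polynomial invariants of programs with P-solvable assignments
are therefore not computable.
\end{example}

\begin{example}
The branches $B_1\colon x:=-x$ and $B_2\colon x:=1-x$ have the closed forms
$(-1)^nx_0$ and $\frac12+(-1)^n(x_0-\frac12)$. They generate an infinite dihedral
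group. After $k$ rounds of $B_1^*;B_2^*$, the pairs $(x_0,x)$ form a finite union of
lines, and this union grows strictly with $k$. So the fixed point iteration
of~\cite{hjk} does not stop on this loop, and its termination theorem needs a further
hypothesis. Here all cycles are P-solvable, and Algorithm~\ref{alg:main} returns the
zero ideal.
\end{example}

\paragraph{\bf Paths from the entry location.}
Theorem~\ref{thm:main} concerns paths that start at any location with arbitrary
values. One might hope for a similar decision procedure when only paths from the
entry location count, so that constants assigned at the start can be exploited.
There is none. The proof uses a device from~\cite{hopw}, in which an illegal step
multiplies a variable by zero.

\begin{proposition}\label{prop:undec}
For programs with integer coefficients, it is undecidable whether the maps $f_\pi$,
for the paths $\pi$ that start at $q_0$, have bounded degree.
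\end{proposition}

\begin{proof}
A reset counter system is a finite automaton with counters $c_1,\dots,c_n$ over the
natural numbers, which can be incremented, reset to zero, and decremented when
positive. It is undecidable whether such a system has finitely many reachable
configurations~\cite{dfs}.

Given such a system, we build a program with variables $c_1,\dots,c_n,a,y$. A new
entry location has a single edge, which initializes the counters and sets $a:=1$.
Increments and resets are copied. A decrement of $c_i$ becomes
$(a,c_i):=(a\,c_i,\ c_i-1)$. After a non-empty path from the entry, $a$ and the
$c_i$ are constants, and $a\ne0$ exactly when the path is a legal run.

For each $i$, add a new location that can be entered from every state of the
automaton by the identity assignment. Its only outgoing edge is the self-loop
$(a,c_i):=(a\,c_i\,y,\ c_i-1)$. If this location is entered after a legal run with
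$c_i=v$, then after $j$ iterations $a$ is a non-zero multiple of $y^j$ for $j\le v$,
and is zero for $j>v$. After an illegal run $a$ stays zero. So the degrees are
bounded if and only if the reachable counter values are.
\end{proof}

\section{Conclusions}

For polynomial programs without guards in characteristic zero, we showed that
polynomial-exponential closed forms for all cycles, with symbolic start values, are
equivalent to a single linearization of the whole program. This holds for arbitrary
nesting and for assignments that are not invertible, and cycles of computably
bounded length suffice to test it. For rational coefficients the class is decidable
and all polynomial invariants of its programs are computable.

We make no claim about efficiency. The function $B$ comes from iterated
normalization and $\ell$ from an unbounded search, and good bounds for both remain
to be found. They are needed only to certify a negative answer. We also leave open
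whether a similar local-to-global theorem holds for the hypergeometric closed forms
of~\cite{hjk}, where the degrees along a cycle are no longer bounded.

\end{document}
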